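# Rate-cost tradeoffs in continuous-time control: a short proof of a corrected bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakahira, Xiao, Kostina and Doyle state that tracking the controlled diffusion $dX=(\lambda-\mu X)dt+\sigma dW$ within mean-square error $D$ takes a directed information rate of at least $\mathbb E[\sigma^2]/(2D)-\mathbb E[\mu]$. This paper gives a short proof of that bound for nonrandom $\sigma$, and for control-dependent $\sigma$ when the error constraint also holds with weight $\sigma^2$. Without such a proviso the bound is false, and the same proof gives the correct one, in which $(\mathbb E[\sigma])^2$ replaces $\mathbb E[\sigma^2]$. The stated condition for equality also needs correction. A linear Gaussian policy attains the first bound if $2D\mu\le\sigma^2$ asymptotically, and for stationary $(\mu,\sigma)$ with $\sigma>0$ this is necessary. Throughout, $\mu$ is bounded, signals are locally square integrable, and the controller's randomness counts as side information.

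## I. Introduction

A cell regulates the abundance of a molecular species through reaction networks that are rarely known in full. Lestas, Vinnicombe and Paulsson [2] bounded the performance of such a network by regarding it as a communication channel and invoking the causal rate-distortion function of Gorbunov and Pinsker [3]. Nakahira, Xiao, Kostina and Doyle [1] carried this approach over to controllers that also set the degradation rate and the noise level. Their main result [1, Th. 1] is a lower bound on the rate-distortion function, together with a condition for equality. Its proof samples the system, solves a one-shot compression problem, iterates the solution over time, and returns to continuous time by Taylor expansion.

This paper replaces those four steps with one argument. We rewrite the plant as an unstable system driven by the output of a fictitious Gaussian channel, and count the information about its initial state. No distortion recursion, entropy power inequality or filtering theory is needed. The theorem of [1] cannot be proved exactly as printed: its bound can fail when $\sigma$ is random, and its equality condition fails even for constant coefficients. We give counterexamples and prove corrected forms of both assertions.

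Discrete-time converses of the recursive kind appear in [4], [5]. Leighton et al. [6] give a brief entropy-balance argument for additive control of fixed Markov dynamics in steady state, which covers constant $\mu$ and $\sigma$. Our argument instead reduces the problem to the mechanism behind the data-rate theorem [7], [8]: whoever tracks an unstable system must keep learning about its initial state. That viewpoint was developed by Elia [9] and by Martins and Dahleh [10]; see [11] for continuous time. The Gaussian channel bound that we use goes back to Kadota, Zakai and Ziv [12], and we take it in Föllmer's form, as presented by Lehec [13]. The achieving policy is a linear feedback scheme of the type studied by Liptser [14]. Directed information is due to Massey [15] and, in continuous time, to Weissman, Kim and Permuter [16]. We are not aware of an earlier use of the reduction itself.

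Section II fixes the model. Section III states the theorem and compares it with [1, Th. 1]. Section IV draws the consequence for molecular fluctuations. The appendices contain the proofs and the counterexamples.

*Notation.* Logarithms are natural, $x^+=\max(x,0)$, and $X^t$ is the path of $X$ on $[0,t]$. As in [1], $\mathbb E[f]=\lim_{t\to\infty}\mathbb E[f(t)]$ is the stationary mean of a process $f$, and $\mathrm{Var}[f]$ is its stationary variance. If $\mathbb E[f(t)]$ is bounded for $t\ge t_0$, we write
$$\langle f\rangle=\liminf_{T\to\infty}\frac1T\int_{t_0}^T\mathbb E[f(t)]\,dt .$$

## II. Continuous-time control

### A. Operational problem setup

Let $W$ be a Wiener process for a filtration $\{\mathcal F_t\}$ to which all signals are adapted. The state obeys
$$dX=(\lambda-\mu X)\,dt+\sigma\,dW, \tag{1}$$
where the control $U=(\mu,\lambda,\sigma)$ has nonnegative components. An estimator produces $\hat X$, with error $Z=X-\hat X$. The controller computes $U(t)$ from
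$$Y^t=(S,\hat X^t),$$
where the $\mathcal F_0$-measurable *seed* $S$ holds the controller's randomness.

Call a process *known* if it is progressively measurable for the filtration generated by $\{Y^t\}$. A *policy* is any arrangement as above in which $\hat X$ and $U$ are known and, for all $T$,
$$\mu\le\mu_{\max},\qquad \mathbb E[X(0)^2]+\mathbb E\int_0^T(\lambda^2+\sigma^2+\hat X^2)\,dt<\infty. \tag{2}$$
Then $\mathbb E\sup_{t\le T}X(t)^2<\infty$. Policies may be nonlinear, feedback may be instantaneous, and $\sigma$ may vanish.

We assume that $\mathbb E[\mu]$ and $\mathbb E[\sigma^2]$ exist and are finite. If $\mathbb E[\sigma(t)]$ has no limit, $\mathbb E[\sigma]$ denotes its lower limit. The square integrability in (2) is not spelled out in [1]. The fourth-moment assumption made there is not needed.

### B. Directed mutual information

**Definition 1.** With $t_k=kT/n$, the directed information and the *rate* of a policy are
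$$I_T=\liminf_{n\to\infty}\sum_{k=1}^n I(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}}),\qquad R=\limsup_{T\to\infty}\frac{I_T}{T}. \tag{3}$$

Since $Y^t$ determines $U^t$, this is the quantity $I(X^T\to\hat X^T\|U^{T-})$ of [1], with the seed included in the side information. The inclusion changes nothing if the controller is deterministic or if $U(0)$ reveals $S$. For general randomized controllers some such convention is necessary, since otherwise every $D>0$ can be reached at rate zero (Example 4 in Appendix D).

### C. Rate-distortion function

The bound in [1] involves moments of the controls. We therefore fix the law of the process $(\mu,\sigma)$ and minimize over all policies that produce it, with or without feedback. The law is arbitrary, so this excludes no policy.

**Definition 2.** The rate-distortion function $\mathbb R_e(D)$ is the infimum of $R$ over the policies with the given law that satisfy
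$$\limsup_{t\to\infty}\mathbb E[Z(t)^2]\le D. \tag{4}$$
The weighted rate-distortion function $\mathbb R_w(D)$ is the infimum over those that also satisfy
$$\limsup_{t\to\infty}\mathbb E[\sigma(t)^2Z(t)^2]\le D\,\mathbb E[\sigma^2]. \tag{5}$$

If $\sigma$ is nonrandom, then (4) implies (5), and $\mathbb R_w=\mathbb R_e$. Both constraints hold if, for large $t$, the conditional mean-square error given the controls is at most $D$.

### D. Gaussian channel

We use the converse for the white Gaussian channel with feedback in the following form.

**Proposition 1** ([12], [13]). *Let $dB=\psi\,dt+dW'$, where $W'$ is a Wiener process and $\psi$ is progressively measurable for a filtration $\{\mathcal F'_t\}$. Let $\Delta B=\{B(t)-B(u)\}_{t\in[u,v]}$. If $A$ and $C$ are $\mathcal F'_u$-measurable, then*
$$I(A;\Delta B\mid C)\le\frac12\,\mathbb E\int_u^v\psi^2\,dt. \tag{6}$$

Appendix A derives this form from [13].

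## III. Main result

**Theorem 1.** *Fix $D>0$ and a law of $(\mu,\sigma)$ as in Section II.*

*(a) We have*
$$\mathbb R_w(D)\ge\frac{\mathbb E[\sigma^2]}{2D}-\mathbb E[\mu]. \tag{7}$$
*In particular, $\mathbb R_e(D)$ obeys this bound whenever $\sigma$ is nonrandom.*

*(b) A linear Gaussian policy achieves equality in (7) if, almost surely and with $0/0=0$,*
$$\frac1D\ge\operatorname*{ess\,lim\,sup}_{t\to\infty}\frac{2\mu(t)}{\sigma(t)^2}. \tag{8}$$
*If $(\mu,\sigma)$ is stationary and $\sigma>0$, equality holds only if (8) does.*

*(c) For every law, whether or not $\sigma$ is random,*
$$\mathbb R_e(D)\ge\frac{(\mathbb E[\sigma])^2}{2D}-\mathbb E[\mu]. \tag{9}$$

*Proof outline.* For any known process $\theta$, equation (1) can be written as
$$dX=\big[(\theta\sigma-\mu)X+\lambda-\theta\sigma\hat X\big]dt+\sigma\,dB,\qquad dB=-\theta Z\,dt+dW. \tag{10}$$
To an observer of $B$ and $Y$, this is a noiseless system that amplifies its initial state at exponential rate $\theta\sigma-\mu$. The observer tracks it with bounded error, and so learns about the initial state at least at that rate. By Proposition 1, $B$ supplies on average at most $\theta^2Z^2/2$ nats per unit time. The rest must come from $Y$:
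$$R\ge\big\langle\theta\sigma-\tfrac12\theta^2Z^2\big\rangle-\mathbb E[\mu]. \tag{11}$$
Taking $\theta=\sigma/D$ gives (a), and taking $\theta=\mathbb E[\sigma]/D$ gives (c). Equality is attained by sending the error over a Gaussian channel. The complete proof is in Appendix B. ∎

In [1, Th. 1], the bound (7) is asserted for $\mathbb R_e$ with arbitrary $\sigma$, and equality is asserted if and only if $1/D\ge\operatorname{ess\,lim\,sup}(1-\mu^2)/\sigma^2$. Theorem 1 departs from that statement in three ways, each matched by a counterexample in Appendix D.

- **Random $\sigma$.** The printed bound is false, even for stationary ergodic controls (Example 1). An estimator saves rate by tolerating larger errors while the noise is strong. The recursion [1, (51)] misses this because it replaces a random conditional variance by a number that bounds only its mean.
- **The threshold.** The printed condition is neither necessary nor sufficient (Example 2). It is the condition for the sampled system, whose limit as the sampling interval vanishes is (8).
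- **Stationarity.** Without it, even (8) is not necessary (Example 3).

The bound (9) is the best possible in terms of $\mathbb E[\mu]$ and $\mathbb E[\sigma]$, since constant controls attain its positive part (Lemma 2).

## IV. Biomolecular control

In the application of [1], $X$ is a molecule count, $\lambda$ is its production rate, and $\mu$ is its degradation rate. The noise is modeled by
$$\sigma(t)^2=\lambda(t)+\mu(t)\frac{\mathbb E[X]}{\gamma_X},\qquad \gamma_X=\frac{\mathbb E[X]\,\mathbb E[\mu]}{\mathbb E[\mu X]}. \tag{12}$$
The mean lifetime is $\ell_X=\mathbb E[X]/\mathbb E[\lambda]$, and the Fano factor is $F_X=\mathrm{Var}[X]/\mathbb E[X]$. Assume that all these stationary quantities exist and are positive and finite.

**Proposition 2.** *If the controls satisfy (2) and (12), and the directed information rate from $X$ to $U$ is at most $\mathbb C$, then*
$$F_X\ge\frac{(\mathbb E[\sigma])^2}{\mathbb E[\sigma^2]}\cdot\frac1{\ell_X\mathbb C+\gamma_X}. \tag{13}$$

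The proof is in Appendix C. The bound [1, (22)] is (13) without the first factor, which equals $1$ for nonrandom $\sigma$. We do not settle whether that factor can be dropped for the particular noise model (12).

## V. Conclusion

The single inequality (11) yields the bound of [1] for nonrandom $\sigma$, and for random $\sigma$ under the additional constraint (5). Under the mean-square constraint alone it yields (9), in which the mean noise amplitude replaces the root-mean-square amplitude. Condition (8) suffices for a linear Gaussian policy to attain (7), and it is necessary for stationary coefficients with $\sigma>0$.

## Appendix A. Proof of Proposition 1

We quote [13, Prop. 1]: in any dimension, the law of a Wiener process plus an adapted drift $\int\psi\,dt$ has relative entropy at most $\frac12\mathbb E\int|\psi|^2dt$ with respect to Wiener measure.

This applies to $\Delta B$ conditionally on each cell of a finite $\mathcal F'_u$-measurable partition. The information between the partition and $\Delta B$ is at most the average of these relative entropies, hence at most the right side of (6). The supremum over partitions bounds $I(A,C;\Delta B)$, which is at least $I(A;\Delta B\mid C)$. ∎

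## Appendix B. Proof of Theorem 1

### A. The lower bounds

**Lemma 1.** *Let $\{Y^t\}$ be any increasing family of $\mathcal F_t$-measurable observations for which $U$, $\hat X$ and $\theta$ are known, and define $R$ by (3). Suppose that (2) holds and that $\mathbb E[Z(t)^2]$ and $\mathbb E[\theta(t)^2(1+Z(t)^2)]$ are bounded for large $t$. Then (11) holds.*

*Proof.* Setting $\theta=0$ on an initial interval, we may assume that the second expectation is bounded for all $t$. It suffices to prove, for each $T\ge1$, that
$$I_T\ge\mathbb E\int_0^T\Big[\theta\sigma-\mu-\frac{\theta^2}{2}\Big(Z^2+\frac2T\Big)\Big]dt-\frac12\log\big(T^2\,\mathbb E[Z(T)^2]+2T\big), \tag{14}$$
and then divide by $T$. By dominated convergence applied to $\theta\,\mathbf 1\{|\theta|+\sigma\le j\}$, we may assume that $\theta$ and $\theta\sigma$ are bounded.

*Step 1: the fictitious channel.* We adjust (10) in two ways. Its coefficients are delayed, to allow for instantaneous feedback. A little noise is added, to allow for vanishing $\sigma$ and deterministic $X(0)$.

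Put $a=\theta\sigma-\mu$ and $b=\lambda-\theta\sigma\hat X$. For a known process $f$, let $\bar f$ on $(t_{k-1},t_k]$ be the average of $f$ over the preceding interval, and $0$ if $k=1$. Then $\bar f$ on $[0,t_k]$ is a function of $Y^{t_{k-1}}$. If $f\in L^2([0,T]\times\Omega)$, then $\bar f\to f$ in that space as $n\to\infty$.

Let $\epsilon=1/T$. Take $\xi\sim\mathcal N(0,\epsilon^2)$ and a Wiener process $V$, independent of each other and of everything else, and set
$$dN=-\bar\mu N\,dt+\epsilon\,dV,\qquad N(0)=\xi .$$
Given $(X^T,Y^T)$, each $N(t)$ with $t\le T$ has mean zero and variance at most $\epsilon^2(1+T)\le2/T$.

With $\tilde X=X+N$ and $s=\sqrt{\sigma^2+\epsilon^2}$, define $B$ by $B(0)=0$ and
$$d\tilde X=(\bar a\tilde X+\bar b)\,dt+s\,dB. \tag{15}$$
Since $\lambda-\mu X=aX+b-\theta\sigma Z$, we get $dB=\psi\,dt+dW'$, where
$$s\psi=(a-\bar a)X+(b-\bar b)-\theta\sigma Z-\overline{\theta\sigma}\,N,\qquad dW'=\frac{\sigma\,dW+\epsilon\,dV}{s}.$$
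By Lévy's characterization, $W'$ is a Wiener process for the filtration generated by $\mathcal F_t$, $\xi$ and $V^t$. The first two terms of $s\psi$ tend to $0$ in $L^2$, because $a$ is bounded and $X,b\in L^2$. The last term is conditionally centered, and $s\ge\max(\sigma,\epsilon)$. Hence
$$\limsup_{n\to\infty}\mathbb E\int_0^T\psi^2dt\le\mathbb E\int_0^T\theta^2\Big(Z^2+\frac2T\Big)dt. \tag{16}$$

Let $H_k=(X(0),B^{t_k},Y^{t_k})$. We bound $I(\xi;H_n)$ from both sides. In doing so we use the standard fact that an Itô integral is almost surely a function of the paths of its integrand and integrator.

*Step 2: the information that must be learned.* Let $\Phi=\exp\int_0^T\bar a\,dt$. Solving the linear equation (15) gives
$$Z(T)+N(T)=\tilde X(T)-\hat X(T)=\Phi\,\xi+F,$$
where $\Phi$ and $F$ are functions of $H_n$. The Gaussian law maximizes differential entropy for a given second moment, so
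$$h(\xi\mid H_n)+\mathbb E\log\Phi=h\big(Z(T)+N(T)\mid H_n\big)\le\tfrac12\log\big(2\pi e\,(\mathbb E[Z(T)^2]+2/T)\big).$$
Since $h(\xi)=\frac12\log(2\pi e/T^2)$,
$$I(\xi;H_n)\ge\mathbb E\int_0^T\bar a\,dt-\frac12\log\big(T^2\,\mathbb E[Z(T)^2]+2T\big). \tag{17}$$

*Step 3: the information that is available.* As $I(\xi;H_0)=0$, the chain rule gives
$$I(\xi;H_n)=\sum_{k=1}^n\Big[I(\xi;B^{t_k}\mid H_{k-1})+I(\xi;Y^{t_k}\mid H_{k-1},B^{t_k})\Big].$$
By Proposition 1, the first term in brackets is at most $\frac12\mathbb E\int_{t_{k-1}}^{t_k}\psi^2dt$.

For the second term, note that $B^{t_k}$ is a function of $(\xi,V,X^{t_k},Y^{t_{k-1}})$. Indeed, the barred coefficients are functions of $Y^{t_{k-1}}$, and the quadratic variation of $X$ determines $s$ at almost every time. The second term is therefore at most
$$
\begin{aligned}
I(\xi,X(0),B^{t_k};Y^{t_k}\mid Y^{t_{k-1}})&\le I(\xi,V,X^{t_k};Y^{t_k}\mid Y^{t_{k-1}})\\
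&=I(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}}),
\end{aligned}
$$
where the equality holds because $(\xi,V)$ is independent of $(X,Y)$. Thus
$$I(\xi;H_n)\le\frac12\,\mathbb E\int_0^T\psi^2dt+\sum_{k=1}^nI(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}}). \tag{18}$$

Combining (17) with (18), letting $n\to\infty$ and using (16) gives (14). ∎

*Proof of Theorem 1(a) and (c).* Under (4) and (5), the choice $\theta=\sigma/D$ in Lemma 1 gives
$$R+\mathbb E[\mu]\ge\frac{\mathbb E[\sigma^2]}{D}-\frac{D\,\mathbb E[\sigma^2]}{2D^2}=\frac{\mathbb E[\sigma^2]}{2D}.$$
Under (4) alone, the constant $\theta=\mathbb E[\sigma]/D$ gives
$$R+\mathbb E[\mu]\ge\theta\,\mathbb E[\sigma]-\frac{\theta^2D}{2}=\frac{(\mathbb E[\sigma])^2}{2D}.\qquad∎$$

### B. Achievability

Let $U$ be a function of the seed. Any law of $(\mu,\sigma)$ can be produced in this way. Let the target variance $q(t)>0$ also be a function of the seed, continuously differentiable in $t$, with $\mathbb E\int_0^Tq\,dt<\infty$ for all $T$. With $V$ an independent Wiener process, consider the linear Gaussian policy given by $\hat X(0)=X(0)$ and
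$$dB=gZ\,dt+dV,\qquad d\hat X=(\lambda-\mu\hat X)\,dt+gq\,dB,\qquad g=\frac{\sqrt{(\sigma^2-2\mu q-\dot q)^+}}{q}. \tag{19}$$

**Lemma 2.** *The policy (19) satisfies $\mathbb E[Z(t)^2\mid S]\le q(t)$ and $I_T\le\frac12\mathbb E\int_0^Tg^2q\,dt$.*

*Proof.* The error obeys $dZ=-(\mu+g^2q)Z\,dt+\sigma\,dW-gq\,dV$. Hence $p(t)=\mathbb E[Z(t)^2\mid S]$ satisfies
$$\dot p=\sigma^2+g^2q^2-2(\mu+g^2q)p\le\dot q-2(\mu+g^2q)(p-q).$$
Since $p(0)=0$, it follows that $p\le q$.

The whole path of $X$ is a function of $(S,X(0),W)$, and $V$ remains a Wiener process when these are revealed at time $0$. Also, $Y^{t_k}$ is a function of $Y^{t_{k-1}}$ and the increments of $B$ on $[t_{k-1},t_k]$. By Proposition 1, the $k$th term of (3) is at most $\frac12\mathbb E\int_{t_{k-1}}^{t_k}g^2Z^2dt$. Sum over $k$ and use $p\le q$. ∎

*Proof of sufficiency in Theorem 1(b).* Take $q\equiv D$. Then (4) and (5) hold, and
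$$\frac{g^2q}{2}=\Big(\frac{\sigma^2}{2D}-\mu\Big)^+=\frac{\sigma^2}{2D}-\mu+\Big(\mu-\frac{\sigma^2}{2D}\Big)^+ .$$
The last term is at most $\mu_{\max}$, and under (8) its time average tends to $0$ almost surely. By bounded convergence, $R$ is at most the right side of (7). ∎

### C. Necessity

Let $(\mu,\sigma)$ be stationary with $\sigma>0$, and suppose that (8) fails. Then the event $A_t=\{\sigma(t)^2<2D\mu(t)\}$ has positive probability. A measurable, integrable stationary process is continuous in $L^1$. So for some $\tau>0$,
$$c=\mathbb E\Big[\mathbf 1_{A_t}\int_t^{t+\tau}(2D\mu-\sigma^2)\,du\Big]>0,$$
and $c$ does not depend on $t$.

Take any policy satisfying (4) and (5). Let $m(t)$ and $p(t)$ be the conditional mean and variance of $X(t)$ given $Y^t$, and put $\eta=(1-p/D)^+$. The estimate $m$ also satisfies (4) and (5). Apply Lemma 1 to it with $\theta=(1+\eta)\sigma/D$. Since
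$$\theta\sigma-\frac{\theta^2p}{2}\ge\frac{\sigma^2}{D}\Big(1-\frac p{2D}+\frac{\eta^2}2\Big),$$
we obtain
$$R\ge\frac{\mathbb E[\sigma^2]}{2D}-\mathbb E[\mu]+\frac{\langle\sigma^2\eta^2\rangle}{2D}. \tag{20}$$
It remains to bound the last term away from zero, uniformly over policies.

Predict $X$ after time $t$ by solving $\dot x=\lambda-\mu x$ from $x(t)=m(t)$. The error $\zeta=X-x$ obeys $d\zeta=-\mu\zeta\,du+\sigma\,dW$. Moreover $\mathbb E[\zeta(u)^2\mid Y^u]\ge p(u)$, with equality at $u=t$. Itô's formula for $\zeta^2$ therefore gives
$$\mathbb E\big[\mathbf 1_{A_t}(p(t+\tau)-p(t))\big]\le\mathbb E\Big[\mathbf 1_{A_t}\int_t^{t+\tau}(\sigma^2-2\mu p)\,du\Big].$$
With $r(t)=\mathbb E|p(t)-D|$, this implies
$$c\le r(t)+r(t+\tau)+2\mu_{\max}\int_t^{t+\tau}r(u)\,du .$$
Average over $t$, and use (4) together with $|p-D|=p-D+2D\eta$. The result is
$$\langle\eta\rangle\ge c'=\frac{c}{4D(1+\tau\mu_{\max})}.$$

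Choose $s_0>0$ with $\mathbb P[\sigma(t)<s_0]\le c'/2$. As $\eta\le1$, we have $\langle\sigma\eta\rangle\ge s_0c'/2$, and Jensen's inequality gives $\langle\sigma^2\eta^2\rangle\ge(s_0c'/2)^2$. This constant does not depend on the policy, so (20) shows that (7) is strict. ∎

## Appendix C. Biomolecular control: proof

*Proof of Proposition 2.* Apply Lemma 1 with $Y^t=U^t$, $\hat X\equiv\mathbb E[X]$ and $\theta=\mathbb E[\sigma]/\mathrm{Var}[X]$. This gives
$$\mathrm{Var}[X]\ge\frac{(\mathbb E[\sigma])^2}{2(\mathbb C+\mathbb E[\mu])}.$$
Since $\mathbb E[X(t)]$ converges, (1) forces $\mathbb E[\lambda]=\mathbb E[\mu X]$. Hence $\mathbb E[\sigma^2]=2\mathbb E[\lambda]$ and $\ell_X\mathbb E[\mu]=\gamma_X$. Dividing the display by $\mathbb E[X]=\ell_X\mathbb E[\sigma^2]/2$ yields (13). ∎

## Appendix D. Counterexamples

**Example 1 (the printed bound fails).** Let $S$ be uniform on $[0,2\pi)$, and take
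$$\sigma(t)=2+\sin(t+S),\qquad\lambda(t)=1+\cos(t+S),\qquad\mu=\tfrac12,\qquad D=1 .$$
These controls are bounded, stationary and ergodic. Since $U(0)$ reveals $S$, the seed convention plays no role. Apply Lemma 2 with $q=\sigma/2$, which has mean $1$. Then $g^2q=2\sigma-1-\dot\sigma/\sigma\ge0$ has mean $3$, so $R\le3/2$. Together with (9), this gives $\mathbb R_e(1)=3/2$. But $\mathbb E[\sigma^2]=9/2$, so [1, Th. 1] asserts $\mathbb R_e(1)\ge7/4$.

**Example 2 (the printed threshold fails).** If $\mu=\sigma=D=1$, the printed condition holds, but the bound equals $-1/2$ and cannot be attained. If $\mu=0$, $\sigma=1$ and $D=2$, the printed condition fails, but the bound is attained by Theorem 1(b).

**Example 3 (necessity fails without stationarity).** Let $\sigma=D=1$. Independently for each $j\ge1$, let $\mu$ on $[j-1,j)$ equal $1$ with probability $1/j$, and $0$ otherwise. By the Borel–Cantelli lemma, the right side of (8) is $2$ almost surely. Yet $\mathbb E[\mu]=0$, and Lemma 2 with $q\equiv1$ gives $R\le1/2$, so (7) is attained.

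**Example 4 (why the seed is side information).** Let $\mu=0$, $\sigma=1$ and $\lambda=\exp V$, where $V$ is a Wiener process drawn by the controller. The estimator reads $V$ from the past controls and sets $d\hat X=(\lambda+Z/D)\,dt+dV$, with $\hat X(0)=X(0)$. Then $dZ=-(Z/D)\,dt+dW-dV$, so $\mathbb E[Z(t)^2]\le D$.

The pair $(X,\hat X)$ is a planar Wiener process plus the drift $(\lambda,\lambda+Z/D)$, and $(\hat X^t,U^t)$ determines that drift at time $t$. Condition on $(\hat X^{t_{k-1}},U^{t_{k-1}})$ but not on the seed, and subtract the drift frozen at $t_{k-1}$. The information between the two coordinates on $[t_{k-1},t_k]$ is at most their joint relative entropy with respect to planar Wiener measure. By the bound quoted in Appendix A, its mean is $O(n^{-2})$, uniformly in $k$. The sum over $k$ therefore tends to $0$, for every $D>0$.
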